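# Concurrent Reinforcement Learning with Aggregated States via Bellman Subsolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that share data over $K$ episodes of length $H$, using $\Gamma$ aggregated states with aggregation error $\epsilon$. For this problem Chen et al. (2025) state a learning term of order $H^{5/2}\Gamma\sqrt{KN}$ when all data are stored, and $KH^{5/2}\Gamma\sqrt N$ when one episode is stored. We obtain regret $2\epsilon HKN+\widetilde O(H^2\sqrt{\Gamma KN}+H^2\Gamma N)$ with an efficient algorithm that stores no trajectories and does not know $\epsilon$. The result needs only a one-sided condition implied by $\epsilon$-error aggregation. Under that condition its learning term is optimal up to logarithms for $\Gamma\ge H$. A second algorithm attains the optimal coefficient, exactly one, on $\epsilon HKN$. With a matching lower bound, it shows that the minimax regret after a polynomial burn-in is $\epsilon HKN+\widetilde\Theta(\sigma H\Gamma\sqrt{KN})$, when $\Gamma\le H$, $H\gtrsim\log(KN)$, and the one-step variance of the optimal value is at most $\sigma^2\in[1,H]$.

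## 1 Introduction

The cost of exploration in reinforcement learning can be shared in two ways. Several agents can act in parallel and pool their observations, and state-action pairs with similar optimal values can share one estimate. Combining the two is delicate. Pairs in one aggregated state may have unrelated rewards and transitions, so the data collected there change whenever the agents change their policies.

Chen et al. (2025) study this combination through randomized least-squares value iteration (RLSVI). Their main finite-horizon theorem states the regret bounds

$$\widetilde O\big(\epsilon\sqrt K HN+H^{5/2}\Gamma\sqrt{KN}\big)\quad\text{and}\quad \widetilde O\big(\epsilon KHN+KH^{5/2}\Gamma\sqrt N\big)\tag{1}$$

for a full buffer and a one-episode buffer, respectively. For one agent, Dong, Van Roy and Zhou (2019) prove $6\epsilon HK+\widetilde O(H^{5/2}\sqrt{\Gamma K})$ and record the tabular lower bound $\Omega(H^{3/2}\sqrt{\Gamma K})$. All these algorithms take $\epsilon$ as an input.

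**Our Contributions.**

- We reduce the learning terms in (1) by factors $\sqrt{H\Gamma}$ and $\sqrt{KH\Gamma}$, using $O(H\Gamma)$ memory and no knowledge of $\epsilon$ (Theorem 4). The coefficient of $\epsilon HKN$ can be any constant above one.
- We bring this coefficient to exactly one while keeping a $\sqrt{KN}$ learning term (Theorem 5).
- We prove lower bounds matching both learning terms in the regimes described in the abstract (Theorem 6). They exceed the tabular bound by $\sqrt{\min\{\Gamma,H\}}$, up to logarithms, in a fixed MDP with a fixed initial state.

Our bounds contain two terms that (1) does not fully account for: $\epsilon HKN$, and a start-up cost linear in $N$. We show that terms of both kinds are necessary, so neither bound in (1) can hold as printed for all parameters.

**Related Work.** Van Roy (2006) studied performance losses proportional to the aggregation error. For tabular MDPs, Jin et al. (2018) obtained the factor $H^2$ with Bernstein bonuses. Bai et al. (2019) connected infrequent updates to concurrent learning. Zhang, Zhou and Ji (2020) introduced geometrically growing stages and reached $H^{3/2}$ by a variance reduction that needs a fixed transition law in each cell. Our first algorithm adapts their stages and the Bernstein bonus.

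Our one-sided condition lets an adversary choose the true pair inside each aggregated state, as in bounded-parameter MDPs (Givan, Leach and Dean, 2000). For tabular games with an unobserved opponent, Tian et al. (2021) proved $K^{2/3}$ regret. Appel and Kosoy (2025) and Liu et al. (2026) proved $\sqrt K$ regret. Our second algorithm shares Appel and Kosoy's view of hypotheses as bettors, and uses the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007).

Our lower bound borrows the idea of repeatedly removing the best arm from Kleinberg, Niculescu-Mizil and Sharma (2010), where an adversary removes it. Here there is no adversary, and the removal must be triggered by the learner's own progress.

Section 2 gives the model. Sections 3 and 4 present the algorithms and their guarantees, and Section 5 the lower bounds. The appendices contain a comparison table, pseudocode and all proofs.

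## 2 Finite-Horizon Concurrent Learning

Consider a finite MDP with horizon $H$, transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$, both unknown. Write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions.

In each episode $k\in[K]$, agent $p\in[N]$ starts at $s_1^p$ and follows a deterministic Markov policy $\pi^{kp}$. The policies may depend on internal randomness and on all data from earlier episodes. Given the policies, the agents move independently.

**Regret.** Throughout, $n=KN$ and $\iota=\log(8H^2\Gamma n/\delta)$, where $\delta\in(0,1)$. We measure

$$\mathrm{Regret}=\sum_{k=1}^K\sum_{p=1}^N\big(V_1^*(s_1^p)-V_1^{\pi^{kp}}(s_1^p)\big).$$

### 2.1 Aggregated States and Certificates

The agents know maps $\phi_h:\mathcal S\times\mathcal A\to[\Gamma]$.

**Definition 1.** The maps form an *$\epsilon$-error aggregation* if $\phi_h(s,a)=\phi_h(s',a')$ implies $|Q_h^*(s,a)-Q_h^*(s',a')|\le\epsilon$.

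A *table* is a family $f$ of functions $f_h:[\Gamma]\to\mathbb R$. Put $V^f_{H+1}=0$ and

$$V_h^f(s)=\max_a f_h(\phi_h(s,a)),\qquad T_hf(s,a)=r_h(s,a)+P_hV^f_{h+1}(s,a).$$

**Definition 2.** A table with $0\le f_h\le H-h+1$ is a *$\rho$-certificate* if, for all $h,s,a$,

$$Q_h^*(s,a)-\rho\le f_h(\phi_h(s,a))\le T_hf(s,a).$$

It is a *$(\rho,\sigma)$-certificate* if also $\mathrm{Var}_{P_h(\cdot|s,a)}(V^f_{h+1})\le\sigma^2$ for all $h,s,a$.

The right-hand inequality says that $f$ is a Bellman subsolution. The variance condition always holds with $\sigma=H$. Let $\sigma_*^2=\max_{h,s,a}\mathrm{Var}_{P_h(\cdot|s,a)}(V^*_{h+1})$.

**Lemma 3.** Every $\epsilon$-error aggregation admits an $(\epsilon H,\sigma_*+\epsilon)$-certificate.

The algorithms below know neither the certificate nor $\rho$.

## 3 Buffer-Free Algorithm and Regret Bound

Algorithm 1 keeps one shared table, and every agent acts greedily with respect to it. The visits to each entry are grouped into stages of slowly increasing length. When a stage ends, the entry is lowered by a lower confidence bound on its average temporal-difference error, if that bound is positive. Five numbers per entry suffice, and each transition can be discarded on arrival.

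### 3.1 Worst-Case Regret Bound

**Theorem 4.** Let $\kappa\in(0,1]$. If a $\rho$-certificate exists, then with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}\le(1+\kappa)\rho KN+32\,\iota H^2\sqrt{\Gamma KN/\kappa}+4H^2\Gamma N.$$

In particular, this holds with $\rho=\epsilon H$ for every $\epsilon$-error aggregation.

**Comparison with earlier worst-case bounds.** For $K\ge\Gamma N$ the last term is dominated by the second, and the per-agent learning cost decreases as $1/\sqrt N$. The last term stays below the two learning terms in (1), up to constants, whenever $N\le HK$ and $N\le HK^2$, respectively. Thus discarding old trajectories need not cost a factor $\sqrt K$. For $N=1$, the theorem improves Dong et al. (2019) by $\sqrt H$ and replaces their coefficient $6$ by $1+\kappa$.

## 4 Betting Algorithm and Regret Bound

For fixed $\epsilon>0$, the excess $\kappa\epsilon Hn$ in Theorem 4 eventually dominates the learning term. Tuning $\kappa$ only gives an excess of order $n^{2/3}$.

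Algorithm 2 removes this loss. It guesses a target value and keeps a weight on every discretized table that promises at least that value. Each table bets on its own Bellman inequalities. The agents act greedily with respect to a table of *prices*, chosen so that any shortfall in reward reduces the total weight. A certificate retains its weight, which limits the shortfall. An outer search finds the target.

**Theorem 5.** Let $\sigma\in[1,H]$. If a $(\rho,\sigma)$-certificate exists, then with probability at least $1-\delta$, Algorithm 2 with input $\sigma$ satisfies

$$\mathrm{Regret}\le\rho KN+O\big(\iota^{3/2}\sigma H\Gamma\sqrt{KN}+\iota^2H^4\Gamma^2N\big).$$

With $\sigma=H$, every $\epsilon$-error aggregation therefore admits regret $\epsilon HKN+\widetilde O(H^2\Gamma\sqrt{KN}+H^4\Gamma^2N)$. Algorithm 2 uses time and memory exponential in $H\Gamma$.

## 5 Lower Bounds

Let $L=\lceil\log_2(4H^2n)\rceil$, and let $c_0>0$ be a small absolute constant. The learner may know all numerical parameters, and all agents have the same initial state.

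**Theorem 6.** Suppose that $C\ge1$, $\Gamma\ge67$, $H\ge100CL$, $n\ge H^2\Gamma$ and $1\le\sigma\le\sqrt H$. Put

$$\mathcal R=c_0L^{-3/2}\,\sigma H\sqrt{\Gamma\min\{\Gamma,H/C\}\,n}.$$

(a) There is $\rho>0$ such that every algorithm has $\mathbb E\,\mathrm{Regret}\ge C\rho n+\mathcal R$ on some instance with a $(\rho,\sigma)$-certificate.

(b) If $0<\epsilon\le1/2$ and $n\ge H^4\Gamma/\epsilon^2$, every algorithm has $\mathbb E\,\mathrm{Regret}\ge\epsilon Hn+\mathcal R$ on some $\epsilon$-error aggregation with $\sigma_*\le\sigma$.

Take $\sigma=\sqrt H$ and $\Gamma\ge H$. Part (a) shows that the term $H^2\sqrt{\Gamma n}$ in Theorem 4 is optimal up to logarithms, whatever constant multiplies $\rho n$.

Combining part (b) for $C=1$ with Lemma 3 and Theorem 5 for $\delta=1/n$ gives the following.

**Corollary 7.** Under the conditions of Theorem 6(b) with $C=1$, suppose that $\Gamma\le H$ and $K\ge H^6\Gamma^2N$. The minimax expected regret over finite MDPs with an $\epsilon$-error aggregation and $\sigma_*\le\sigma$ is

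$$\epsilon HKN+\widetilde\Theta\big(\sigma H\Gamma\sqrt{KN}\big).$$

The next statement adapts the batch lower bound of Zhang et al. (2022).

**Proposition 8.** If $H\ge100L$, every algorithm has $\mathbb E\,\mathrm{Regret}\ge c_0HN\min\{K,H/L\}$ on some instance with $\Gamma=4$ and $\epsilon=0$. This holds even if a preliminary episode is free.

Taking $H$ logarithmic in $n$, Proposition 8 contradicts both bounds in (1) as $N\to\infty$. Likewise, Theorem 6(b) rules out the term $\epsilon\sqrt KHN$ as $K\to\infty$.

**What is not settled.** Theorem 6(a) concerns the one-sided condition, and Theorem 6(b) the exact coefficient. They leave open whether $O(\epsilon Hn)+\widetilde O(H^{3/2}\sqrt{\Gamma n})$ is attainable under Definition 1 for large $K$. We also do not know whether the factor $\Gamma$ in the start-up cost is needed. Our algorithms are not RLSVI, and we do not treat infinite horizons.

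## References

- A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Y. Chen, Q. Bai, Y. Zhang, M. Dimakopoulou, S. Dong, Q. Sun and Z. Zhou. Concurrent reinforcement learning with aggregated states via randomized least squares value iteration. ICML, 2025. arXiv:2501.13394.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- S. Dong, B. Van Roy and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
- R. Givan, S. Leach and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 2000.
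- C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
- J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Mathematical Finance*, 2009.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
- B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 2006.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.
- Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

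## Appendix A. Comparison Table

Logarithmic factors are omitted.

| Result | Approximation term | Learning term | Needs $\epsilon$ | Storage |
|---|---|---|---|---|
| Dong et al., $N=1$ | $6\epsilon HK$ | $H^{5/2}\sqrt{\Gamma K}$ | Yes | $O(H\Gamma)$ |
| Chen et al., as stated | $\epsilon\sqrt KHN$ | $H^{5/2}\Gamma\sqrt{KN}$ | Yes | All episodes |
| Chen et al., as stated | $O(\epsilon HKN)$ | $KH^{5/2}\Gamma\sqrt N$ | Yes | One episode |
| Theorem 4 | $(1+\kappa)\epsilon HKN$ | $H^2\sqrt{\Gamma KN/\kappa}+H^2\Gamma N$ | No | $O(H\Gamma)$ |
| Theorem 5 | $\epsilon HKN$ | $\sigma H\Gamma\sqrt{KN}+H^4\Gamma^2N$ | No | Exponential |
| Theorem 6(b), lower bound | $\epsilon HKN$ | $\sigma H\sqrt{\Gamma\min\{\Gamma,H\}KN}$ | | |

## Appendix B. Algorithms

For a transition $(s,a,r,s')$ at step $h$, write $\gamma=\phi_h(s,a)$. Let $G_h$ be the return of a trajectory from step $h$ onward, and let $G=G_1$.

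**Algorithm 1 (concurrent staged Q-learning).** Set $\alpha=\kappa/(4H)$ and $\lambda=\iota\sqrt{\Gamma/(\kappa n)}$. For every entry $(h,\gamma)$, initialize $Q_h(\gamma)=H-h+1$ and $c^-=c=X=Y=0$. In each episode:

1. All agents act greedily with respect to $Q$.
2. For each transition, compute $d=Q_h(\gamma)-r-V^Q_{h+1}(s')$. Add $1,d,d^2$ to the variables $c,X,Y$ of its entry.
3. After all transitions are processed, close the stage of every entry with $c\ge1+\alpha c^-$:
$$Q_h(\gamma)\leftarrow Q_h(\gamma)-\frac{(X-\lambda Y-\iota/\lambda)_+}{c},\qquad c^-\leftarrow c^-+c,\qquad c,X,Y\leftarrow0.$$

**Algorithm 2 (concurrent betting).** Set

$$\eta=\min\Big\{\frac1{4\sigma}\sqrt{\frac\iota n},\ \frac1{64H^3\Gamma N}\Big\},\qquad \mu=32\sigma^2\eta,\qquad R=\frac{2H\Gamma\iota}\eta+2H\Gamma\mu n.$$

Let $\mathcal G$ contain all tables whose entries $g_h(\gamma)\in[0,H-h+1]$ are multiples of $\zeta=1/(Hn)$. Write $\bar v(g)=N^{-1}\sum_pV_1^g(s_1^p)$.

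A *trial with target $v\le H$* starts with weight $W(g)=1$ on each member of the nonempty set $\mathcal G_v=\{g\in\mathcal G:\bar v(g)\ge v\}$. Each of its episodes proceeds as follows.

1. Let $\nu\propto W$ and $x_{H+1}=0$. For $h=H,\dots,1$, compute
$$F_h(\gamma)=\max_{\substack{0\le w\le2H\Gamma\\ \mathbb E_\nu w=1}}\mathbb E_{g\sim\nu}\Big[w(g)\big(g_h(\gamma)-x_{h+1}(g)\big)-\mu w(g)^2\Big],\tag{2}$$
a maximizer $w_{h,\gamma}$, and $x_h(g)=\max_\gamma\,(g_h(\gamma)-F_h(\gamma))$.
2. All agents follow one policy that is greedy with respect to $F$.
3. For each table $g$ and each transition, let $\beta=\eta w_{h,\gamma}(g)$ and $z=g_h(\gamma)-r-V^g_{h+1}(s')$. Multiply $W(g)$ by $1-\ell(g)$, where $\ell(g)=\sum(\beta z-32\sigma^2\beta^2)$ is summed over the episode's $NH$ transitions.
4. Abort if $\sum(v-G)>R$, summed over the trial's trajectories so far.

The outer search starts with $u=\chi=H$ and a list $\mathcal L$ containing one arbitrary policy. While $\chi>1/n$, it runs a trial with target $v=u-\chi/4$ for at most $\lceil4R/(\chi N)\rceil$ episodes. If the trial aborts, it sets $u\leftarrow v$. Otherwise it replaces $\mathcal L$ by the trial's policies, with multiplicity. In both cases it sets $\chi\leftarrow3\chi/4$.

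Once $\chi\le1/n$, each agent in each episode follows an independent uniform draw from $\mathcal L$. The algorithm stops after $K$ episodes in total.

The price (2) is a capped, optimistic form of the monotone mean-variance functional of Maccheroni et al. (2009).

## Appendix C. Proofs for the Buffer-Free Algorithm

We reveal transitions in order of episode, agent and step. The Azuma–Hoeffding inequality is used in the following form.

**(AH)** A sum of at most $n$ successive terms in $[-H,H]$ with nonpositive conditional means exceeds $H\sqrt{2n\iota}$ with probability at most $e^{-\iota}$.

Fix a $\rho$-certificate $f$, and let $Q^k$ be the table played in episode $k$. Entries never increase. They stay nonnegative because $Q_h(\gamma)-X/c$ is an average of nonnegative targets. Hence $|d|\le H$. Since play is greedy, every trajectory satisfies

$$Q_h^k(\gamma_h)-G_h=\sum_{h'\ge h}d_{h'}.\tag{3}$$

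Number the nonempty stages of an entry $j=1,\dots,J$, including a final unfinished one. Let $c_j,X_j,Y_j$ be their statistics, and define

$$e_1=H-h+1-f_h(\gamma),\qquad e_{j+1}=e_j-\frac{(X_j-\lambda Y_j-\iota/\lambda)_+}{c_j}.$$

Thus $e_j=Q_h(\gamma)-f_h(\gamma)$ during stage $j$. Let $\Psi=\sum(X_j)_+$, summed over all stages of all entries.

### C.1 Proof of Theorem 4

If $\lambda>1/(8H)$, the second term of the bound equals $32H^2n\lambda>Hn$, and there is nothing to prove. Assume from now on that $\lambda\le1/(8H)$.

By Lemma 9 and (AH), with probability at least $1-\delta$, every $e_j$ is nonnegative and

$$\sum_{k,p}\big(G-V_1^{\pi^{kp}}(s_1^p)\big)\le H\sqrt{2n\iota},\qquad\sum_{k,p}\big(G_h-Q_h^*(s_h,a_h)\big)\le H\sqrt{2n\iota}\quad\text{for all }h.\tag{4}$$

On this event $V_1^*\le V_1^f+\rho\le V_1^{Q^k}+\rho$. By (3),

$$\mathrm{Regret}\le\rho n+\Psi+H\sqrt{2n\iota}.\tag{5}$$

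The threshold $b_j=1+\alpha\sum_{i<j}c_i$ grows by a factor at least $1+\alpha$ at each closure and never exceeds $1+n$. So each entry has at most $3\iota/\alpha$ stages. By the definition of $e_{j+1}$,

$$(X_j)_+\le c_j(e_j-e_{j+1})+\lambda Y_j+\iota/\lambda.$$

Summing and applying Lemmas 10 and 11 gives

$$\Psi\le2H^2\Gamma N+\frac\kappa4\big(\rho n+\Psi+H\sqrt{2n\iota}\big)+2\lambda H^2n+2\lambda H\Psi+\frac{12H^2\Gamma\iota^2}{\kappa\lambda}.$$

The coefficient of $\Psi$ on the right is at most $1/2$. Therefore

$$\Psi\le4H^2\Gamma N+\tfrac12\kappa\rho n+\tfrac12H\sqrt{2n\iota}+28\,\iota H^2\sqrt{\Gamma n/\kappa}.$$

Substituting into (5) proves the theorem. ∎

### C.2 Lemmas for the Buffer-Free Algorithm

*Proof of Lemma 3.* Let $q_h(\gamma)$ be the minimum of $Q_h^*$ on the cell $\gamma$, or zero if the cell is empty. Set $f_h=(q_h-(H-h)\epsilon)_+$. Then

$$f_h(\phi_h(s,a))\ge Q_h^*(s,a)-(H-h+1)\epsilon.$$

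It follows that $V^f_{h+1}\ge V^*_{h+1}-(H-h)\epsilon$, and so $T_hf\ge(Q_h^*-(H-h)\epsilon)_+\ge f_h\circ\phi_h$.

Finally, $V^f_{h+1}$ is a 1-Lipschitz function of $V^q_{h+1}$, which is within $\epsilon$ of $V^*_{h+1}$. Its standard deviation is thus at most $\sigma_*+\epsilon$. ∎

**Lemma 9 (Optimism).** With probability at least $1-\delta/2$, every entry has $e_1,\dots,e_{J+1}\ge0$.

*Proof.* Fix an entry and a stage index. Whether a transition belongs to this stage is known before its next state is drawn. Let $\bar d$ be the conditional mean of $d$ at that moment.

Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the process $\exp\sum(\lambda d-\lambda^2d^2-\lambda\bar d)$, summed over the stage, is a supermartingale. By Markov's inequality and a union bound over at most $H\Gamma K$ stages, with the stated probability every stage satisfies

$$X_j-\lambda Y_j-\iota/\lambda\le\sum\bar d.$$

Now induct over episodes. If all tables played so far dominate $f$, then every transition of the stage has $\bar d\le Q_h(\gamma)-T_hf(s,a)\le e_j$. Hence $e_j-e_{j+1}\le e_j$. The same argument covers an unfinished stage. ∎

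**Lemma 10 (Cost of stale values).** On the event of Lemma 9 and (4),

$$\sum_{h,\gamma,j}c_j(e_j-e_{j+1})\le2H^2\Gamma N+\alpha H\big(\rho n+\Psi+H\sqrt{2n\iota}\big).$$

*Proof.* An episode adds at most $N$ visits to an entry, so $c_j\le b_j+N$. The $e_j$ are nonnegative and nonincreasing. Summation by parts gives

$$\sum_jc_j(e_j-e_{j+1})\le(N+1)e_1+\alpha\sum_{j=2}^Jc_{j-1}e_j\le2NH+\alpha\sum_jc_je_j.$$

For fixed $h$, the certificate property, (3) and (4) give

$$\sum_{\gamma,j}c_je_j=\sum_{k,p}(Q_h^k-f_h)(\gamma_h)\le\rho n+\sum_{k,p}\big(Q_h^k(\gamma_h)-Q_h^*(s_h,a_h)\big)\le\rho n+\Psi+H\sqrt{2n\iota}.$$

Sum the first display over all entries and apply the second. ∎

**Lemma 11 (Second moments).** Deterministically, $\sum_{h,\gamma,j}Y_j\le2H^2n+2H\Psi$.

*Proof.* Along a trajectory, write $V_h=V_h^{Q^k}(s_h)$. Then

$$d_h^2=(r_h+V_{h+1})^2-V_h^2+2V_hd_h\le V_{h+1}^2-V_h^2+2H+2V_hd_h.$$

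The squares telescope to a nonpositive number. Within a stage, $V_h=Q_h(\gamma)$ is a constant in $[0,H]$, so the last terms of that stage sum to at most $2H(X_j)_+$. ∎

## Appendix D. Proofs for the Betting Algorithm

Let $f$ be a $(\rho,\sigma)$-certificate. Round it down to multiples of $\zeta$, obtaining $f'$, and put $g_h^\circ=(f'_h-(H-h)\zeta)_+$. Then $g^\circ\in\mathcal G$ and

$$f_h-(H-h+1)\zeta\le g_h^\circ\le f_h.$$

Consequently $T_hg^\circ\ge(T_hf-(H-h)\zeta)_+\ge g_h^\circ\circ\phi_h$, so $g^\circ$ is a $(\rho+1/n,2\sigma)$-certificate. Write $v^\circ=\bar v(g^\circ)$.

The choice of parameters gives $\log|\mathcal G|\le H\Gamma\iota$ and

$$\max\{H\sqrt{2n\iota},\,2HN\}\le R\le24\sigma H\Gamma\sqrt{n\iota}+128H^4\Gamma^2N\iota.\tag{6}$$

### D.1 Proof of Theorem 5

There are at most $\min\{K,4\iota\}$ trials. By Lemma 13, (AH) and (6), the following hold together with probability at least $1-(2K+2)e^{-\iota}\ge1-\delta$.

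- No trial with $v\le v^\circ$ aborts.
- Within each trial, and over the whole run, $\sum(G-V_1^{\pi^{kp}}(s_1^p))\le R$.
- In the final phase, the total return is at most $R$ below its conditional mean at the start of that phase.

Define the value of a policy as $N^{-1}\sum_pV_1^\pi(s_1^p)$. We claim that, between trials, $v^\circ\le u$ and the mean value of $\mathcal L$ is at least $u-\chi$.

This is true initially. An aborted trial has $v>v^\circ$ and leaves $u-\chi$ unchanged. A completed trial has $t\ge4R/\chi$ trajectories, so its policies have mean value at least $v-2R/t\ge u-3\chi/4$. The claim follows.

Any trial has $t\le4R/\chi+N$ trajectories, and its shortfall $\sum(v-G)$ is at most $R+HN$. Since $v^\circ-v\le\chi/4$, it contributes

$$\sum(v^\circ-G)\le t\chi/4+R+HN\le3R.$$

In the final phase the mean value is at least $v^\circ-1/n$, so this phase contributes at most $1+R$. Altogether,

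$$\mathrm{Regret}\le\rho n+1+\sum_{k,p}(v^\circ-G)+R\le\rho n+14\iota R.$$

Now apply (6). ∎

### D.2 Lemmas for a Single Trial

**Lemma 12 (Prices nearly meet the target).** In every episode of a trial, $\bar v(F)\ge v-2H\Gamma\mu$.

*Proof.* For each $h$, partition $\mathcal G_v$ into sets $\mathcal C_{h,\gamma}$ according to the first $\gamma$ attaining the maximum in $x_h(g)$.

Start with $U=\mathcal G_v$. While some $U\cap\mathcal C_{h,\gamma}$ has $\nu$-mass strictly between $0$ and $1/(2H\Gamma)$, delete it from $U$. Each pair $(h,\gamma)$ is used at most once, so at the end $\nu(U)\ge1/2$.

For each remaining set $E=U\cap\mathcal C_{h,\gamma}$ of positive mass, $w=\mathbf 1_E/\nu(E)$ is feasible in (2). On $E$ we have $g_h(\gamma)-F_h(\gamma)=x_h(g)$. Substituting this $w$ therefore yields

$$\mathbb E_\nu\big[\mathbf 1_E\,(x_h-x_{h+1})\big]\le\mu.$$

Summing over $\gamma$ and $h$ gives $\mathbb E_\nu[\mathbf 1_Ux_1]\le H\Gamma\mu$. Hence some $g\in\mathcal G_v$ has $x_1(g)\le2H\Gamma\mu$, which means $F_1\ge g_1-2H\Gamma\mu$. ∎

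**Lemma 13 (Attainable targets survive).** Conditionally on the past, a trial with $v\le v^\circ$ aborts with probability at most $e^{-\iota}$.

*Proof.* We have $|z|\le H$ and $0\le\beta\le1/(32H^2N)$, so $32\sigma^2\beta\le1$. Thus $|\ell(g)|\le1/16$, and all weights stay positive.

*The total weight.* Since $V^g_{h+1}\le V^F_{h+1}+x_{h+1}(g)$, equation (2) shows that every transition satisfies

$$\mathbb E_\nu[\beta z-32\sigma^2\beta^2]\ge\eta\big(F_h(\gamma)-r-V^F_{h+1}(s')\big).$$

The right side telescopes along a greedy trajectory to $\eta(V_1^F(s_1^p)-G)$. Each episode multiplies the total weight by $1-\mathbb E_\nu\ell\le e^{-\mathbb E_\nu\ell}$. By Lemma 12, after every episode,

$$\sum_gW(g)\le|\mathcal G|\exp\Big(-\eta\sum(v-G)+2\eta H\Gamma\mu n\Big).\tag{7}$$

*The certificate's weight.* The table $g^\circ$ belongs to $\mathcal G_v$. For it, each $z$ has conditional mean $\bar z\le0$ and conditional variance at most $4\sigma^2$. In one episode write $\ell(g^\circ)=\Xi-D$, where

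$$\Xi=\sum\beta(z-\bar z),\qquad D=\sum(-\beta\bar z+32\sigma^2\beta^2)\in[0,1/16].$$

Condition on the earlier episodes. The terms of $\Xi$ are martingale differences, so $\mathbb E\,\Xi^2\le4\sigma^2\,\mathbb E\sum\beta^2\le\mathbb ED/8$. Using $(1-y)^{-1}\le1+y+2y^2$ for $y\le1/2$,

$$\mathbb E\frac1{1-\ell(g^\circ)}\le1-\mathbb ED+4\,\mathbb E\,\Xi^2+4\,\mathbb ED^2\le1.$$

Thus $1/W(g^\circ)$ is a nonnegative supermartingale. By Ville's inequality, $W(g^\circ)\ge e^{-\iota}$ throughout the trial with probability at least $1-e^{-\iota}$. On this event, (7) gives $\sum(v-G)\le R$ after every episode. ∎

## Appendix E. Proofs for the Lower Bounds

Set

$$A=\Gamma-3,\quad B=\Big\lfloor\frac H{2L}\Big\rfloor,\quad H_0=BL,\quad m=\Big\lfloor\min\Big\{\frac A2,\frac B{48C}\Big\}\Big\rfloor,\quad n_0=\Big\lceil\frac nm\Big\rceil,$$

$$\omega=\Big\lceil\frac{64n_0}A\Big\rceil,\quad\xi=\sqrt{\frac H\omega},\quad\Lambda=\frac{\sigma\sqrt H}8,\quad\Delta=\frac{\xi\Lambda}H,\quad\varsigma=1-\frac1H.$$

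The hypotheses of Theorem 6 give $m\ge1$ and $64n/(m\Gamma)\le\omega\le144n/(m\Gamma)$. Hence $\xi\le1/8$, and

$$\frac\sigma{96}\sqrt{\frac{m\Gamma}n}\le\Delta\le\frac\sigma{64}\sqrt{\frac{m\Gamma}n},\qquad B\ge\frac H{4L},\qquad m\ge\frac{\min\{\Gamma,H/C\}}{384L}.\tag{8}$$

**States and aggregation.** As in tabular lower bounds (Domingues et al., 2021), noise comes from rare jumps to absorbing states. There are three of these, $\ominus,\circ,\oplus$, each with its own aggregated state. They pay nothing through step $H_0$. They then pay totals $0,\Lambda,2\Lambda$, spread evenly over the remaining steps.

Divide the first $H_0$ steps into $B$ blocks of length $L$. A *live state* consists of a nonempty menu $\mathcal D\subseteq[A]$ and a list of fewer than $L$ arms, which records the arms already played in the current block. The actions are the arms in $[A]$. An action outside $\mathcal D$ is identified with $\min\mathcal D$. At a live state, the aggregated state is the arm played. The initial state has menu $[A]$ and an empty list. None of this depends on the hidden parameters.

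**Dynamics.** Independently for each $h\le H_0$, draw distinct arms $\theta_h^0,\dots,\theta_h^m$ uniformly. A live state at step $h$ has *level* $t\in\{0,\dots,m\}$ if its menu is $[A]\setminus\{\theta_h^0,\dots,\theta_h^{t-1}\}$ and its list has length $(h-1)\bmod L$. At such a state, any arm other than $\theta_h^t$ is an *error*.

Arm $a$ leads to $\oplus$ and $\ominus$ with respective probabilities

$$\frac{1\pm\xi\,\mathbf 1\{a=\theta_h^t\}}{2H}.$$

Otherwise the agent *survives*. It then moves to $\circ$ if $h=H_0$. If $h<H_0$, it moves to the live state with the updated list and the same level, with one exception.

The exception is a *promotion*. It occurs when $t<m$ and the arm completes an error-free block other than the last. Survival then leads to level $t+1$, and the step pays $\varsigma\Delta$. All other steps at states with a level pay zero.

The remaining live states are unreachable. For $h\le H_0$, each arm there has the reward and transition law that it has at a fixed level-0 state of step $h$. For $h>H_0$, live states pay the reward of $\circ$ and move to $\circ$. All rewards lie in $[0,1/2]$.

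**The certificate.** Give $\theta_h^t$ rank $t$ and all other arms rank $m+1$. Let $y_{H_0+1}=0$ and $y_h=\Delta+\varsigma y_{h+1}$. For arms at steps $h\le H_0$, define

$$f_h(a)=\Lambda+y_h-\Delta\,\mathrm{rank}_h(a).$$

On all other entries, let $f$ be the true value. The *survival path* of a policy is its trajectory through step $H_0$ when it survives every step.

### E.1 Proof of Theorem 6

If the survival path of $\pi$ has errors at the steps in $\mathcal E$ and promotions at the steps in $\mathcal P$, then

$$V_1^\pi(s_1)=V_1^f(s_1)-\Delta\sum_{h\in\mathcal E}\varsigma^{h-1}+\Delta\sum_{h\in\mathcal P}\varsigma^h.$$

In particular, $V_1^\pi(s_1)\le V_1^f(s_1)+m\Delta$ always.

Suppose the path does not reach level $m$. Each of its first $B-1$ blocks contains an error or a promotion, so it has at least $B-m$ errors. As $\varsigma^{h-1}\ge1/2$ and $m\le B/48$, its value is at most $V_1^f(s_1)-B\Delta/3$.

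By Lemma 15, averaging also over $\theta$,

$$\mathbb E\sum_{k,p}\big(V_1^f(s_1)-V_1^{\pi^{kp}}(s_1)\big)\ge n\Big(\frac34\cdot\frac{B\Delta}3-\frac{m\Delta}4\Big)\ge\frac{nB\Delta}5.\tag{9}$$

*Part (a).* By Lemma 14 we may take $\rho=3m\Delta$, and then $C\rho n\le nB\Delta/16$. Backward induction shows that every subsolution satisfies $V^f\le V^*$. So (9) gives $\mathbb E\,\mathrm{Regret}\ge C\rho n+nB\Delta/8$ for some $\theta$. By (8), $nB\Delta/8\ge\mathcal R$ for a small enough $c_0$.

*Part (b).* By (8), the assumption on $n$ gives $m\Delta\le\epsilon$. So by Lemma 14, the slack $\psi_h=T_hf-f_h\circ\phi_h$ lies in $[0,\epsilon]$.

Replace each action $a$ by $I=1536H^2n^2$ copies $(a,i)$ with the same transitions and aggregated state. Draw one hidden index $i^*$ uniformly. At every step and state, add $\epsilon-\psi_h(s,a)$ to the reward of $(a,i^*)$. Rewards remain in $[0,1]$.

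Backward induction shows that the new MDP has $V_h^*=V_h^f+(H-h+1)\epsilon$ and

$$Q_h^*(s,(a,i))=f_h(\phi_h(s,a))+(H-h)\epsilon+\begin{cases}\epsilon,&i=i^*,\\ \psi_h(s,a),&i\ne i^*.\end{cases}$$

Thus the aggregation has error at most $\epsilon$, and $\sigma_*\le\sigma$.

Couple the run with one in which no reward is added. The two agree until $i^*$ is played, which has probability at most $Hn/I$. Their expected total rewards therefore differ by at most $(Hn)^2/I\le nB\Delta/16$. Applying (9) to the second run gives $\mathbb E\,\mathrm{Regret}\ge\epsilon Hn+nB\Delta/8$ for some $(\theta,i^*)$. ∎

### E.2 Lemmas for the Hard Instances

**Lemma 14.** The table $f$ is a $(3m\Delta,\sigma)$-certificate, and $0\le T_hf-f_h\circ\phi_h\le m\Delta$.

*Proof.* Only arms at steps $h\le H_0$ need checking. Since $H\Delta\le\Lambda/8$, their entries lie in $[0,2\Lambda]\subseteq[0,H/4]$.

A level-$t$ state has $V_h^f=\Lambda+y_h-t\Delta$. The promotion reward cancels the expected decrease of $V^f$ caused by the change of level. Hence, at level $t$,

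$$T_hf(s,a)=\Lambda+y_h-\Delta\mathbf 1\{a\ne\theta_h^t\}-\varsigma t\Delta\,\mathbf 1\{h<H_0\}.$$

For every available arm, $\mathrm{rank}_h(a)-\mathbf 1\{a\ne\theta_h^t\}$ lies in $[t,m]$. This proves the bounds on the slack. Unreachable states inherit them from level 0.

At most $m$ promotions occur, so $Q_h^*\le\Lambda+y_h+m\Delta\le f_h(a)+3m\Delta$. Finally, the next value lies in $[0,2\Lambda]$ and equals a fixed number with probability $1-1/H$. Its variance is at most $4\Lambda^2/H\le\sigma^2$. ∎

**Lemma 15 (Promotions are slow).** With probability at least $3/4$, none of the learner's $n$ survival paths reaches level $m$.

*Proof.* We strengthen the learner. It chooses its $n$ policies one at a time. For each it sees the whole survival path with its rewards, and an independently drawn outcome ($\oplus$, $\ominus$ or survival) at every step of that path. The real trajectory can be recovered by stopping at the first jump.

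Let $\tau_t$ be the index of the first path that reaches level $t$, so $\tau_0=1$. If $\tau_m\le n$, then $\tau_{t+1}-\tau_t<n_0$ for some $t<m$.

*Reduction to one block.* Fix $t<m$ and a block. Disable all promotions out of level $t$, together with their rewards. This changes nothing before the first such promotion. Call the paths with indices in $[\tau_t,\tau_t+n_0)\cap[n]$ the *window*. Let $E$ be the event that some path in the window plays the fixed block at level $t$ without error. There are at most $H^2$ choices of level and block, so it suffices to prove $\mathbb P(E)\le1/(4H^2)$ in the modified experiment.

Condition on all hidden arms of levels below $t$, and on those of level $t$ outside the block. Higher levels play no role. The vector $\vartheta$ of the block's level-$t$ arms is uniform on a set of size at least $(A/2)^L$.

*Change of measure.* Let $\widetilde{\mathbb P}$ be the law under which, at each step $h$ of the block, the first $\omega$ level-$t$ pulls of $\theta_h^t$ have unbiased outcomes. Draw these $\omega L$ outcomes in advance. The likelihood ratio of each has second moment $1+\xi^2/H=1+1/\omega$ under $\widetilde{\mathbb P}$. By Cauchy–Schwarz,

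$$\mathbb P(E)^2\le e^L\,\widetilde{\mathbb P}(E).\tag{10}$$

*Counting runs.* Under $\widetilde{\mathbb P}$, generate each pull of each step, level and arm from its own uniform variable, independent of $\vartheta$. Fix these variables and the learner's randomness. The run is now a function of $\vartheta$.

Call an arm *heavy* at a step of the block from its $(\omega+1)$-st level-$t$ pull there onward. An observation depends on $\vartheta$ only through whether a heavy arm is the hidden one. At each step, at most $n_0/\omega\le A/64$ arms become heavy by the end of the window.

The *signature* of $\vartheta$ lists, for each step of the block, the position of $\theta_h^t$ in the order in which these arms become heavy. The position is zero if $\theta_h^t$ is not among them. There are at most $(1+A/64)^L\le(A/32)^L$ signatures.

By induction over pulls, two vectors with the same signature produce the same run through the end of the window. That run plays at most $n_0$ sequences in the block during the window. So $E$ holds for at most $n_0$ vectors per signature, and

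$$\widetilde{\mathbb P}(E)\le\frac{n_0(A/32)^L}{(A/2)^L}\le n\,16^{-L}.$$

By (10), $\mathbb P(E)\le\sqrt n\,2^{-L}\le1/(4H^2)$. ∎

### E.3 Proof of Proposition 8

Use two states, *on* and *off*, two actions, and the tabular aggregation. The agents start on. Each of the first $\lfloor H/2\rfloor$ steps has an independent, uniformly random correct action. A wrong action leads permanently to off. Each later step spent on pays one, and all other rewards are zero.

Let $j$ be the length of the longest correct prefix played so far. Given the data, the correct actions after step $j+1$ are still independent and uniform. So a trajectory of the next episode extends this record by more than $L$ with probability at most $2^{-L}$.

There are at most $2n$ trajectories, including the free episode. With probability at least $3/4$, the record therefore grows by at most $L$ in every episode. On this event, no agent earns a reward in the first $\min\{K,\lfloor H/(4L)\rfloor\}$ charged episodes. The optimal value is at least $H/2$, which proves the claim. ∎
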